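# SHARED DIRECTIONS GIVE A SQUARE-ROOT SPEED-UP: LOW-RANK RECALL WITH CONTRACTIVE HOSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A memory for test-time adaptation can keep one expert per condition or combine adjustment directions shared across conditions. We determine how much sharing can save in the following model. The adjustment that a batch requires is a linear function, of rank at most $r$, of its $m$-dimensional key. A black-box host contracts the distance to that adjustment by a factor $a<1$ per batch, so its adaptation time is $\tau=1/(1-a^2)$. A *miss* is a batch initialised more than $\varepsilon$ from its target. For $2\le r\le m$, at least $\tau$ parameters, and small enough $\varepsilon$, the best deterministic memory makes
$$\widetilde\Theta\Big(r\tau+m\sqrt{\tau\min(r,\tau)}\Big)$$
misses over an infinite stream in the worst case. The hidden factors are polylogarithmic in $m$, $\tau$, and the ratio of the map's norm to $\varepsilon$. Independent experts, and memories that follow the host while the key is constant, make $\Omega(m\tau)$ misses even at rank one. For $r\le\tau$, sharing therefore lowers the cost per key dimension from $\tau$ to $\sqrt{r\tau}$, and no further. The upper bound is attained in polynomial time, in exact arithmetic, with an append-only basis of $\widetilde O(r\tau)$ directions. The lower bound extends to randomised memories once $r$ exceeds a logarithmic threshold.

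## 1 INTRODUCTION

Adapting to a new condition takes many batches, and a long deployment meets many conditions. An expert pool pays for each of them separately (Vray et al., 2025). ENGRAM (Anonymous, 2027) instead maps a descriptor of the batch, its *key*, to a combination of shared parameter directions. Its analysis establishes conservation identities, and convergence under assumed memory dynamics with a fixed basis. It does not show that sharing makes adaptation faster, and its authors claim no unconditional advantage over separate states. How many host steps can shared directions save when they must be discovered from those same steps?

The obstacle is the quality of the feedback. The cosine between a host step and the true error can be as small as $1/\sqrt\tau$, and the rest of the step is arbitrary. A condition may also leave long before the host converges, so its target is never observed. One might expect either that such feedback makes sharing useless, or that discovery is paid once and each further condition costs about $r$ steps. For $r\le\tau$, the worst-case cost is the geometric mean of these two answers.

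**Contributions.** All results assume low-rank linear targets and a contractive host, as defined in Section 2.

**(1) A memory that benefits from sharing.** For $r\le\tau$, our method LEDGER makes $\widetilde O(r\tau+m\sqrt{r\tau})$ misses in total. The bound allows arbitrary, adaptively chosen keys and does not depend on the number of parameters.

**(2) A matching limit.** With $2\le r\le m$, at least $\tau$ parameters, and small tolerance, no deterministic memory does better by more than logarithmic factors, whatever its storage or running time.

**(3) Consequences for design.** The speed-up requires giving up host equivalence, one of ENGRAM's guarantees. Moreover, for large $\tau$ and enough parameters, a deterministic memory that initialises only inside an append-only basis needs $\Omega(r\tau)$ directions, although the targets span only $r$.

**Related work.** Appendix C compares these bounds with contextual search, multitask learning, and warm starts, and credits the techniques used.

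## 2 METHOD

**Host interface.** Parameters lie in $\mathbb R^d$ and are measured from their source value. On batch $t$, the memory sees a key $k_t\in\mathbb R^m$ with $\|k_t\|\le1$. It supplies an initialisation $\phi_t^-$ and observes the host's output $\phi_t^+$. We assume an unknown map $A^*$ such that
$$y_t=A^*k_t,\qquad \operatorname{rank}A^*\le r,\qquad \|A^*\|_F\le R,\qquad \|\phi_t^+-y_t\|\le a\|\phi_t^--y_t\|. \tag{1}$$
Keys and host outputs may otherwise depend arbitrarily on the past. The memory knows $r$, $R$, $\tau=1/(1-a^2)$, and a tolerance $0<\varepsilon\le R$. It never observes $y_t$.

Write $e_t=y_t-\phi_t^-$ for the re-entry error and $h_t=\phi_t^+-\phi_t^-$ for the host step. Batch $t$ is a *miss* if $\|e_t\|>\varepsilon$. The contraction in (1) is equivalent to
$$2\langle h_t,e_t\rangle\ge\|h_t\|^2+\|e_t\|^2/\tau. \tag{2}$$
Thus $\|e_t\|\le2\tau\|h_t\|$, and a step of length at most $\varepsilon/(2\tau)$ certifies that no miss occurred. LEDGER writes to memory only after longer steps.

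**Append-only growth.** A *growing basis* with threshold $\Lambda$ keeps a pending matrix $C$, initially zero. It is fed positive semidefinite matrices of norm at most $\Lambda$ whose ranges are orthogonal to the basis. Each is added to $C$. Every eigenvector with eigenvalue at least $\Lambda$ is then appended to the basis, and its component is removed from $C$.

LEDGER has three such bases, all initially empty.

- The *shared basis* $U$, with projector $P$, contains every read.
- The *core basis* $V$, with projector $Q$, spans a subspace of the range of $P$. Its coefficients are fitted by least squares. The remaining directions form the *tail*, which is learned by matrix exponential weights.
- The basis $W\subset\mathbb R^T$ restricts how past evidence can be reweighted. Here $T$ is a budget of writes.

For $U$ only, we also compress $C$. If its rank exceeds $\ell$, we subtract its smallest positive eigenvalue from all its positive eigenvalues.

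**The ledger.** Write number $s$ records a core feature $x_s\in\mathbb R^{dm}$, a tail feature $G_s\in\mathbb R^{d\times(m+T)}$, a scalar $b_s$, and a multiplier $\lambda_s$. Later writes may revise $\lambda_s$ until it is *frozen*. Let $X$ have the recorded $x_s$ as columns. Let $\Pi$ project onto the vectors in $\mathbb R^T$ that are supported on recorded, unfrozen indices and orthogonal to $W$. Set
$$H=\gamma I+X\Pi X^\top.$$
The *key frame* $F\in\mathbb R^{m\times(m+T)}$ starts as $[\sqrt\gamma\,I,\ 0]$ and receives one scaled key per write. A symmetric matrix $S$ on $\mathbb R^d\oplus\mathbb R^{m+T}$ starts at zero, as does $\lambda\in\mathbb R^T$.

**Read.** For a direction $p$ and a key $k$, define
$$\begin{aligned}
c&=F^\top(FF^\top)^{-1}k, & x&=\operatorname{vec}(Qp\,k^\top), & G&=Q^\perp p\,c^\top,\\
q&=\Pi X^\top H^{-1}x, & \widehat G&=G-\textstyle\sum_s q_sG_s,
\end{aligned}\tag{3}$$
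where $Q^\perp=I-Q$. With $[e^S]_{12}$ the upper-right block of $e^S$, put
$$\mathcal L(p,k)=\frac{\eta}{2T}\big\langle[e^S]_{12},\widehat G\big\rangle+\sum_s q_s(b_s-\lambda_s+1)+\langle X\lambda,H^{-1}x\rangle. \tag{4}$$
The read $\phi^-$ is the vector in the range of $P$ satisfying $\langle p,\phi^-\rangle=\mathcal L(p,k)$ for every $p$ in that range. Since $\mathcal L$ is bilinear, the read has the form $UMk$ for a coefficient matrix $M$.

**Algorithm 1: LEDGER.** For each batch with key $k$:

1. **Read and adapt.** Supply $\phi^-$ and observe $h$. If $\|h\|\le\varepsilon/(2\tau)$, go to the next batch. Otherwise let $t$ be the index of the new write.
2. **Scale.** Put $g=h/\|h\|$ and $p=Pg$. Evaluate (3) at $(p,\beta k)$ and put $w=\beta Q^\perp\phi^-/\sqrt\tau$. Here $\beta$ is the largest number at most $1/\|h\|$ for which
$$\|c\|^2\le\rho,\qquad \nu:=x^\top H^{-1}x\le\tfrac1{64},\qquad \|w\|^2\le\Lambda_V/2. \tag{5}$$
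3. **Write.** Record $x_t=x$, $G_t=G$, and $b_t=\beta\langle p,\phi^-\rangle$. Put $\beta k$ in column $m+t$ of $F$. With $\iota_t$ the $t$-th coordinate vector, update
$$\lambda\leftarrow\lambda+\iota_t-q,\qquad S\leftarrow S+\eta D-\eta^2D^2,\qquad D=\begin{pmatrix}0&\widehat G\\ \widehat G^\top&0\end{pmatrix}.$$
4. **Freeze.** Permanently freeze each $s\le t$ with $|\lambda_s-1|\ge1/2$.
5. **Grow.** Feed $(P^\perp g)(P^\perp g)^\top$ to $U$, feed $(Q^\perp p)(Q^\perp p)^\top+ww^\top$ to $V$, and feed $qq^\top$ to $W$. These matrices use the projectors from before this step.

**Settings.** For a large absolute constant $C_0$, let $T$ be the least positive integer satisfying
$$T\ge C_0L^6\big(r\tau+m\sqrt{r\tau}\big),\qquad L=\log\big(1+4T\tau^2R^2/\varepsilon^2\big). \tag{6}$$

| Setting | Value |
|---|---|
| Rank cap $\ell$ | $\lceil2^{14}r\tau L\rceil$ |
| Thresholds $\Lambda_U,\ \Lambda_V,\ \Lambda_W$ | $T/\ell,\quad 2^{12}mL,\quad 4L$ |
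| Key leverage cap $\rho$ | $4mL/T$ |
| Ridge $\gamma$ | $R^{-2}$ |
| Tail rate $\eta$ | $1/(2\Gamma)$, where $\Gamma^2=26L(6+3\rho\Lambda_V)$ |

## 3 GUARANTEES AND LIMITS OF RECALL

We give the upper bounds first and then the limits. All statements use model (1) and exact arithmetic. Proofs are in Appendices A and B.

**Theorem 1 (sharing accelerates recall).** *Let $r\le\tau$. On every stream, LEDGER makes fewer than $T$ writes, and hence*
$$O\Big(\big(r\tau+m\sqrt{r\tau}\big)\log^6\frac{2m\tau R}{\varepsilon}\Big)$$
*misses. It stores $O(\ell)$ vectors in $\mathbb R^d$ and $\operatorname{poly}(T)$ further scalars. A read costs $O(\ell(d+m))$ operations. A write costs $d\operatorname{poly}(T)$ operations, including symmetric eigendecompositions.*

The square root comes from a balance. Ignoring logarithms, a core of dimension $j$ costs $jm$ writes. After $T$ writes, no direction outside it has received more than $T/j$ units of squared feedback. The tail then costs $r\tau m/j$, in addition to $r\tau$. The two costs meet at $j=\sqrt{r\tau}$.

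Suppose there are $n$ conditions with fixed, linearly independent keys, as in Proposition 4 of Anonymous (2027). Expressing keys in an orthonormal basis built as they arrive replaces $m$ by $n$. Poor conditioning of the keys then affects only $R$, inside the logarithm.

**Proposition 1 (the rank-free bound).** *For any $r$, a deterministic polynomial-time memory makes $O(m\tau\log(2R/\varepsilon))$ misses.*

This follows from a standard bounding-ellipsoid argument. It covers the range $r>\tau$.

**Theorem 2 (the square root cannot be removed).** *Let $2\le r\le m$, $d\ge\tau$, and $\varepsilon\le R/(8\sqrt m)$. Every deterministic memory has a stream on which it makes*
$$\Omega\left(\frac{r\tau+m\sqrt{\tau\min(r,\tau)}}{\log^3(2m\tau)}\right)$$
*misses. If $r\ge1+2\log_2(4m\tau)$, the same bound holds for the expected misses of every randomised memory, with $A^*$ fixed in advance.*

The hard stream keeps about $\sqrt{\tau/r}$ candidate subspaces alive, and each host step is informative about only one of them. The memory must therefore learn about $rm$ coefficients for most of the candidates.

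**Corollary 1 (the minimax cost).** *Under the parameter restrictions of Theorem 2, the deterministic minimax number of misses is $r\tau+m\sqrt{\tau\min(r,\tau)}$, up to a factor polylogarithmic in $m\tau R/\varepsilon$.*

In the worst case, low rank helps when it is small compared with both the key dimension and the host's adaptation time. The gain cannot be obtained by choosing better starting points only when the key changes.

**Proposition 2 (the price of following the host).** *Let $\varepsilon\le R/(8\sqrt m)$. Each of the following makes $\Omega(m\tau)$ expected misses on some rank-one stream with orthonormal keys.*

*(a) Any memory that sets $\phi_{t+1}^-=\phi_t^+$ whenever $k_{t+1}=k_t$.*

*(b) Any pool with one expert per key in which each expert sees only its own batches, provided $d\ge\tau$. The experts may use any algorithm.*

Part (a) includes ENGRAM, by its Proposition 1. It also includes pools that resume the selected expert.

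**Proposition 3 (the basis must exceed the target rank).** *Let $\tau\ge400$, $r\le m$, $d\ge r\tau$, and $\varepsilon\le R/(8\sqrt m)$. A deterministic memory whose initialisations lie in an append-only basis with cap below $r\tau/200$ makes infinitely many misses on some stream.*

LEDGER's rank cap is thus optimal for this class up to a logarithm. ENGRAM is outside the class because it also carries a residual.

**Beyond exact targets.** Theorem 1 tolerates a host that contracts towards $y_t+\xi_t$, for arbitrary perturbations with $\|\xi_t\|\le\varepsilon/(20\tau)$. It suffices to run LEDGER with $h_t/2$ and $4\tau$ (Appendix A.3).

## 4 CONCLUSION

With low-rank linear targets and a contractive host, shared directions give a provable advantage over separate experts. For $2\le r\le\min(m,\tau)$, in the regime of Theorem 2, discovery costs $r\tau$ misses and each key dimension costs $\sqrt{r\tau}$, up to logarithms. An append-only basis attains both costs.

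**Limitations.** The results concern parameter error and say nothing directly about prediction accuracy. Practical hosts need not contract globally, and we report no experiments. LEDGER needs bounds on $r$, $\tau$, and $R$. Its bookkeeping is heavier than ENGRAM's, and its logarithms are not optimised. The square-root lower bound uses a worst-case host and may use more than $m$ distinct keys. It leaves open rank one, randomised memories at sub-logarithmic rank, and streams with only $m$ distinct keys.

## A PROOFS OF THE UPPER BOUNDS

Unmarked matrix norms are spectral, and $\|\cdot\|_*$ is the nuclear norm. Implied constants are absolute and independent of $C_0$. For large $C_0$, we have $L\ge1$, $\rho\le1$, $\Lambda_U\ge1$, and $\ell,m\le T\le e^L$.

### A.1 What an append-only basis leaves out

**Lemma 1 (growth).** *Suppose one of the three bases, with threshold $\Lambda$, is fed $B_1,\dots,B_t$, where $t\le T$. It then has at most $\sum_s\operatorname{tr}B_s/\Lambda$ directions, and $\sum_sB_s\preceq3\Lambda I$.*

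*Proof.* Write $\sum_sB_s=C+\sum_j\mu_ju_ju_j^\top+\Delta$, where the $u_j$ are the appended directions and $\Delta$ collects the compressions. The $u_j$ are orthonormal and orthogonal to the range of $C$. Also $\|C\|<\Lambda$ and $\Lambda\le\mu_j\le2\Lambda$. Taking traces bounds the number of directions.

Each compression removes a trace at least $\ell$ times its norm. The total trace fed to $U$ is at most $T$, so $\|\Delta\|\le T/\ell=\Lambda_U$. For the other bases, $\Delta=0$. ∎

The next lemma is the main use of low rank. Its bound depends on the *uncovered* parts of the targets. Their full size enters only through $L$, which is why the dependence on $\varepsilon$ is logarithmic.

**Lemma 2 (relative bounds).** *Let $0=P_0\preceq P_1\preceq\cdots$ be orthogonal projectors. Let $y_1,\dots,y_T$ lie in a subspace $\mathcal Y$ of dimension at most $r$, with $\sum_t\|y_t\|^2\le e^L-1$. Put $z_t=P_{t-1}^\perp y_t$ and $\zeta^2=1+\sum_t\|z_t\|^2$.*

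*(a) If $P_{t-1}v_t=0$ for every $t$ and $\sum_tv_tv_t^\top\preceq\Lambda I$, then $\sum_t|\langle v_t,y_t\rangle|\le\zeta\sqrt{\Lambda rL}$.*

*(b) $\|[z_1,\dots,z_T]\|_*\le(2+\log_2T)\,\zeta\sqrt{rL}$.*

*Proof.* (a) Let $u_t$ be the projection of $v_t/\sqrt\Lambda$ onto $\mathcal Y$, and let $\delta=1/(e^L-1)$. On $\mathcal Y$, define $\Sigma_t=\delta I+\sum_{s\ge t}u_su_s^\top$.

For $s\ge t$, nesting gives $\langle v_s,y_t\rangle=\langle v_s,z_t\rangle$. Hence $y_t^\top\Sigma_ty_t\le\delta\|y_t\|^2+\|z_t\|^2$, and these terms sum to at most $\zeta^2$. Moreover,
$$u_t^\top\Sigma_t^{-1}u_t=1-\frac{\det\Sigma_{t+1}}{\det\Sigma_t}\le\log\frac{\det\Sigma_t}{\det\Sigma_{t+1}}.$$
Since $\Sigma_1\preceq(1+\delta)I$, these terms sum to at most $r\log(1+1/\delta)=rL$. Apply Cauchy–Schwarz, first in the metric $\Sigma_t$ and then over $t$.

(b) By duality, the nuclear norm equals $\sum_s\langle o_s,z_s\rangle$ for some $O=[o_1,\dots,o_T]$ with $\|O\|\le1$. Put $v_s=P_{s-1}^\perp o_s$.

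Split the row space of $O$ by the projectors $P_t-P_{t-1}$ for $t<T$, and $P_{T-1}^\perp$ for $t=T$. Then $[v_1,\dots,v_T]$ retains exactly the blocks $(t,s)$ of $O$ with $t\ge s$. Repeated bisection partitions this triangle into its diagonal and $\lceil\log_2T\rceil$ families of rectangles. Within each family, the rectangles have disjoint rows and disjoint columns, so each family has norm at most one. The same holds for the diagonal. Apply (a) with $\sqrt\Lambda=2+\log_2T$. ∎

### A.2 Proof of Theorem 1

Suppose that $T$ writes occur, and index only those batches. A subscript $t-1$ denotes the state before write $t$. A bar denotes multiplication by $\beta_t$, as in $\bar k_t$, $\bar y_t$, and $\bar e_t$. Since $\beta_t\le2\tau/\varepsilon$, we have $\sum_t\|\bar y_t\|^2\le e^L-1$. Define $z_t=Q_{t-1}^\perp\bar y_t$ and
$$\mathcal E=\frac1\tau\sum_t\|\bar e_t\|^2,\qquad \mathcal Z=\frac1\tau\sum_t\|z_t\|^2,\qquad \mathcal W=\sum_t\|w_t\|^2,\qquad \mathcal V=\sum_t\nu_t.$$
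Let $T_0$ count the writes with $\beta_t=1/\|h_t\|$, and let $f$ count the frozen indices at the end. The definitions give
$$\|q_t\|^2+\gamma\|H_{t-1}^{-1}x_t\|^2=\nu_t\le\tfrac1{64}. \tag{7}$$
A multiplier starts at one and moves by at most $1/8$ per write until frozen. Thus all recorded multipliers lie in $[1/4,2]$.

**Step 1: the true map has a large total margin.** Equation (2) and $\beta_t\le1/\|h_t\|$ give
$$\langle g_t,\bar e_t\rangle\ge\frac{\beta_t\|h_t\|}2+\frac{\|\bar e_t\|^2}{2\tau}.$$
Reads lie in the shared basis, so $P_{t-1}^\perp\bar e_t=P_{t-1}^\perp\bar y_t$. Lemmas 1 and 2(a) therefore imply
$$\sum_t|\langle g_t-p_t,\bar e_t\rangle|\le\sqrt{3\Lambda_Ur\tau L(\mathcal E+1)}.$$
Use $2\sqrt{uv}\le u/16+16v$ and $48\Lambda_Ur\tau L\le T/256$. For the final multipliers, we obtain
$$\sum_t\lambda_t\langle p_t,\bar e_t\rangle\ge\frac{T_0}8+\frac{\mathcal E}{16}-\frac T{256}-1. \tag{8}$$

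**Step 2: the tail has small variance.** The vector $\iota_{m+t}-c_t$ lies in the kernel of $F_t$ and of all later frames. Each later $c_s$ lies in the row space of $F_{s-1}$. The vectors $\iota_{m+t}-c_t$ are therefore mutually orthogonal, with squared norm at most two. It follows that $\|[c_1,\dots,c_T]\|\le1+\sqrt2$.

Together with (5) and Lemma 1 for $V$, this gives
$$\sum_tG_t^\top G_t\preceq6I,\qquad \sum_tG_tG_t^\top\preceq3\rho\Lambda_VI.$$
Let $B$ have columns $\iota_t-q_t$. Lemma 1 for $W$ gives $\|B\|^2\le(1+\sqrt{12L})^2\le26L$. Since $\widehat G_t=\sum_sB_{st}G_s$, every vector $v$ satisfies
$$\sum_t\|\widehat G_tv\|^2\le\|B\|^2\sum_s\|G_sv\|^2,$$
and likewise for the transposes. Hence
$$\sum_tD_t^2\preceq\Gamma^2I,\qquad \|\eta D_t\|\le\tfrac12. \tag{9}$$

**Step 3: the read cancels the first-order change of a potential.** With sums over recorded indices, set
$$\Phi=\frac{\operatorname{tr}(e^S-I)}{4T},\qquad \Psi=\Phi-\sum_s\lambda_sb_s+\frac12\sum_s(\lambda_s-1)^2+\frac{\|X\lambda\|^2}{2\gamma}.$$
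Initially $\Psi=0$. We use the Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$, and the scalar bound $e^{u-u^2}\le1+u$ for $|u|\le1/2$. They show that write $t$ increases $\Phi$ by at most $\frac\eta{2T}\langle[e^{S_{t-1}}]_{12},\widehat G_t\rangle$.

The vector $X\lambda$ changes by $x_t-X_{t-1}q_t=\gamma H_{t-1}^{-1}x_t$. Expanding the two squares and using (4) and (7) yields
$$\Psi_t-\Psi_{t-1}\le\mathcal L(p_t,\bar k_t)-b_t+\nu_t/2=\nu_t/2.$$
The equality is the definition of the read. Therefore
$$\Psi_T\le\mathcal V/2. \tag{12}$$

**Step 4: the total leverage is controlled despite freezing.** Let $\Pi'_t$ be defined like $\Pi_t$, but excluding from the start every index that is eventually frozen. Put $H'_t=\gamma I+X_t\Pi'_tX_t^\top\preceq H_t$. All its eigenvalues lie in $[\gamma,\gamma e^L]$.

Recording an index $t$ that is never frozen adds $x_tx_t^\top$ to $H'$. This increases $\log\det H'$ by at least $\log(1+\nu_t)\ge\nu_t/2$. Appending a direction to $W$ subtracts a positive semidefinite matrix of rank at most one. By interlacing, this decreases $\log\det H'$ by at most $L$.

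The $x_t$ span at most $m\dim V$ dimensions, so $\log\det(H'_T/\gamma)\le Lm\dim V$. Lemma 1 and (7) give $\dim W\le\mathcal V/(4L)$. Each frozen index contributes at most $1/64$ to $\mathcal V$. Thus
$$\mathcal V\le\frac f{64}+2Lm\dim V+\frac{\mathcal V}2.$$
Since $\dim V\le(T+\mathcal W)/\Lambda_V$, rearranging gives
$$\frac f8\ge4\mathcal V-\frac{T+\mathcal W}{256}. \tag{13}$$

**Step 5: a comparator for the tail.** Define
$$Y=[\sqrt\gamma A^*,\ z_1,\dots,z_T].$$
For $s<t$, the vector $Q_{t-1}^\perp p_t$ has the same inner product with $z_s$ as with $\bar y_s$. Because $F_{t-1}c_t=\bar k_t$, we get $\langle G_t,Y\rangle=\langle Q_{t-1}^\perp p_t,\bar y_t\rangle$. Consequently,
$$\langle G_t,Y\rangle+\langle x_t,\operatorname{vec}A^*\rangle-b_t=\langle p_t,\bar e_t\rangle. \tag{14}$$
Although $Y$ need not have low rank, Lemma 2(b) gives
$$\|Y\|_*=O\Big(L^{3/2}\sqrt{r\tau(\mathcal Z+1)}\Big).$$

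Put $\Theta=\sum_t\lambda_tG_t=\sum_t\widehat G_t$. By (9), $\lambda_{\max}(S)\ge\eta\|\Theta\|-1/4$. The rank of $S$ is at most $\ell+m+T\le3T$, so $\Phi\ge e^{\lambda_{\max}(S)}/(4T)-1$. Apply the tangent bound
$$\frac{e^u}{4T}\ge\mu u+\mu-\mu\log(4T\mu)$$
with $\mu=1+\|Y\|_*/\eta$. This gives
$$\Phi\ge\langle\Theta,Y\rangle-\mathcal R-1,\qquad \mathcal R:=\mu\log(4T\mu).$$
We have $\tau\mathcal Z\le e^L$, so $\log(4T\mu)=O(L)$. Also $\Gamma^2=O(L(1+m^2L^2/T))$. Therefore
$$\mathcal R\le\frac{\mathcal Z+1}{128}+O\Big(L^6r\tau\big(1+m^2L^2/T\big)\Big). \tag{15}$$

For the other terms of $\Psi_T$, use $\sum_s(\lambda_s-1)^2\ge f/4$ and
$$\frac{\|X\lambda\|^2}{2\gamma}\ge\langle X\lambda,\operatorname{vec}A^*\rangle-\frac12.$$
Combining these bounds with (12)–(14) yields
$$\sum_t\lambda_t\langle p_t,\bar e_t\rangle+3\mathcal V\le\frac{T+\mathcal W}{256}+\mathcal R+2. \tag{16}$$

**Step 6: the core captures the large parts of the targets.** We have $z_t/\sqrt\tau-w_t=Q_{t-1}^\perp\bar e_t/\sqrt\tau$. Expand its squared norm, sum over $t$, and apply Lemmas 1 and 2(a) to the vectors $w_t$. This gives
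$$\mathcal Z+\mathcal W\le\mathcal E+2\sqrt{3\Lambda_VrL(\mathcal Z+1)}.$$
Hence
$$\mathcal Z+\mathcal W+1\le2\mathcal E+14\Lambda_VrL. \tag{17}$$

**Step 7: counting writes.** Every write not counted by $T_0$ makes one constraint in (5) an equality.

If the first constraint is tight, $\log\det(FF^\top/\gamma)$ increases by $\log(1+\rho)\ge\rho/2$. This quantity starts at zero, never decreases, and is at most $mL$. There are therefore at most $2mL/\rho=T/2$ such writes. The other two constraints are tight at most $64\mathcal V$ and $2\mathcal W/\Lambda_V$ times. It follows that
$$\frac{T_0}8+3\mathcal V\ge\frac{T_0+64\mathcal V}{32}\ge\frac T{64}-\frac{\mathcal W}{256}.$$
Together with (8) and (16), this gives
$$\frac T{128}+\frac{\mathcal E}{16}\le\frac{\mathcal W}{128}+\mathcal R+3.$$
Substitute (15) and then (17). The terms in $\mathcal E$ are absorbed by the left side, leaving
$$T=O\Big(L^6r\tau+\frac{L^8r\tau m^2}T+L^2rm\Big).$$
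Since $r\le\tau$, equation (6) bounds the right side by $O(T/C_0)$. This is a contradiction for large $C_0$. Thus fewer than $T$ writes occur, and every miss causes a write. Solving (6) gives the stated bound.

**Resources.** Lemma 1 gives $\dim U\le\ell$, and the pending matrix of $U$ has rank at most $\ell+1$. All other stored parameter vectors lie in the span of $U$ and can be kept in its coordinates. The remaining matrices have size polynomial in $T$, and $M$ changes only at writes. ∎

### A.3 The rank-free bound and perturbed targets

*Proof of Proposition 1.* Start with $A=0$ and $K=I$, and read $Ak$. Put $\sigma^2=k^\top K^{-1}k$. If $\sigma>\varepsilon/R$, update
$$K^+=K+\frac{kk^\top}{\tau\sigma^2},\qquad A^+=A+\frac{hk^\top(K^+)^{-1}}{\sigma^2}.$$
With $E=A^*-A$, the quantity $\operatorname{tr}(EKE^\top)$ changes by at most
$$\frac{\|e\|^2/\tau-2\langle h,e\rangle+\|h\|^2}{\sigma^2}\le0.$$
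It therefore stays at most $R^2$. Thus $\|e\|\le R\sigma$, and every miss causes an update. After $N$ updates,
$$\frac N{2\tau}\le\log\det K\le m\log\Big(1+\frac{NR^2}{m\tau\varepsilon^2}\Big).$$
This implies the claim. ∎

*Perturbed targets.* Now (2) holds with $e+\xi$ in place of $e$. The modified algorithm writes only when $\|h\|>\varepsilon/(4\tau)\ge5\|\xi\|$. In that case,
$$\langle h,e\rangle\ge\frac{\|h\|^2}2+\frac{\|e\|^2}{4\tau}-\frac{\|\xi\|^2}2-\|h\|\|\xi\|\ge\frac{\|h\|^2}4+\frac{\|e\|^2}{4\tau}.$$
This is (2) for $h/2$ and $4\tau$. On every other batch, $\|e\|\le2\tau\|h\|+\|\xi\|\le\varepsilon$. The proof of Theorem 1 uses nothing else about the host. ∎

## B PROOFS OF THE LOWER BOUNDS

After rescaling, it suffices to take $\varepsilon=1/4$ and $R=2\sqrt m$. Returning the target itself is always an admissible host reply.

Two other replies are admissible when $\tau\ge4/3$ and $\|y\|\le\sqrt2$.

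- If $\|\phi^-\|\ge5$, the host may return zero. This at least halves the error, and $a\ge1/2$.
- If $\|\phi^-\|<5$ and a unit vector $g$ has *margin* $\langle g,y-\phi^-\rangle\ge7/\sqrt\tau$, the host may step by $7g/\sqrt\tau$. This satisfies (2) because $\|e\|<7$.

Except in Proposition 2(a) and the basic bound below, our hosts use the first reply whenever it applies. It then remains only to specify $g$.

### B.1 Proof of Theorem 2

**A basic bound.** Present $m$ orthonormal keys with targets $\pm u$, where $u$ is a unit vector and the signs are independent and uniform. Even with an exact host, every memory makes at least $m/2$ expected misses.

This proves the theorem when $\tau\le C\log^3(2m\tau)$. We henceforth assume the opposite, for a sufficiently large absolute constant $C$.

**The discovery cost.** Consider one key. Let $n=\lfloor\tau/49\rfloor$, and draw its target uniformly from $\{\pm n^{-1/2}\}^n$.

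The host reveals fresh coordinates until it finds one with $y_j\phi_j^-\le0$. It then uses $g=\operatorname{sign}(y_j)\iota_j$, whose margin is at least $n^{-1/2}\ge7/\sqrt\tau$. If the coordinates run out, it returns $y$. A batch reveals at most two coordinates in expectation.

At the start of each of the first $\lfloor n/8\rfloor$ batches, Markov's inequality shows that at least half the coordinates are unrevealed with probability at least $1/2$. Given this, with probability at least $1/2$, at least half of those satisfy $y_j\phi_j^-\le0$. The error is then at least $1/2$.

One key therefore forces $\Omega(\tau)$ expected misses. Using $r$ orthonormal keys with independent targets forces $\Omega(r\tau)$.

**The candidate maps.** Set
$$s=\lceil\log_2(2\tau)\rceil,\qquad r'=\min\Big\{r-1,\Big\lfloor\frac\tau{(84s)^2}\Big\rfloor\Big\},\qquad \kappa=\frac1{s\sqrt{r'}},\qquad n=\Big\lfloor\frac{\kappa\sqrt\tau}{21}\Big\rfloor.$$
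Then $r'\ge1$, $n\ge4$, and $n(r'+1)\le\tau\le d$. Choose orthonormal vectors $u_i$ and $u_{ij}$ for $i\le n$ and $j\le r'$.

For each pair $(i,j)$, draw a *row* of $m-1$ independent uniform signs $\omega_{ijl}$. A set $J\subseteq\{1,\dots,m-1\}$ of size at most $s'=\min(s,m-1)$ specifies the key $(1,\mathbf 1_J)/\sqrt{s'+1}$. Candidate $i$ assigns this key the target
$$y^{(i)}=u_i+\sum_jv_{ij}u_{ij},\qquad v_{ij}=\kappa\sum_{l\in J}\omega_{ijl}.$$
This defines a linear map of rank at most $r$. Its squared Frobenius norm is $(s'+1)(1+(m-1)/s^2)\le3m$. Its targets have norm at most $\sqrt2$. Targets of different candidates are at least $\sqrt2$ apart.

**An interaction common to the candidates.** Call a row *live* while at least half its signs are unrevealed. Call a candidate *live* while at least half its rows are live.

For each batch, choose $J$ to contain an unrevealed position in every live row. Some position covers at least half of any collection of live rows. Since there are at most $\tau$ rows, greedy selection needs at most $s'$ positions.

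Given $\phi^-$ with $\|\phi^-\|<5$, put $\alpha_i=\langle u_i,\phi^-\rangle$. There are two cases.

*Case 1: the live $\alpha_i$ sum to at most $1/2$.* Take $g$ to be the normalised sum of the live $u_i$. Its margin is at least $1/(2\sqrt n)\ge7/\sqrt\tau$ for every live candidate.

*Case 2: they sum to more than $1/2$.* Choose a live $i$ with $\alpha_i>1/(2n)$. *Probe* its live rows in turn, revealing their signs on $J$, until one satisfies
$$|\langle u_{ij},\phi^-\rangle-\alpha_iv_{ij}|\ge\alpha_i\kappa.$$
Flipping an unrevealed sign changes $v_{ij}$ by $2\kappa$. Each probe therefore succeeds with conditional probability at least $1/2$. After a success, take
$$g=\pm\frac{v_{ij}u_i-u_{ij}}{\sqrt{1+v_{ij}^2}},$$
with the sign chosen so that $\langle g,\phi^-\rangle<0$. This vector is orthogonal to the target of every candidate. Since $|v_{ij}|\le1$, its margin is at least $\kappa/(3n)\ge7/\sqrt\tau$ for all of them.

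If every live row of candidate $i$ fails, or no candidate is live, the interaction stops. It depends only on revealed signs, so the unrevealed signs remain independent and uniform.

**Counting misses.** Losing half the candidates requires more than
$$Z=\frac n2\cdot\frac{r'}2\cdot\frac{m-1}{2s}$$
probes. Run $N=\lfloor Z/4\rfloor$ batches. Call the run *good* if it does not stop early and uses at most $Z$ probes.

Now choose the true candidate uniformly and independently of the signs. The actual host follows the common interaction while that candidate is live and the interaction has not stopped. Afterwards it returns the target. All its replies are admissible.

On a good run, more than $n/2$ candidates remain live throughout. Each initialisation is within $1/4$ of at most one candidate's target. Averaging over the true candidate gives at least $N(n/2-1)/n\ge N/4$ misses.

For a deterministic memory, every first probe succeeds with probability at least $2^{-N}$. A good run therefore exists, and some candidate forces $N/4$ misses.

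For a randomised memory, the expected number of probes is at most $2N\le Z/2$. So more than $Z$ probes occur with probability at most $1/2$. The assumptions on $r$ and $\tau$ give $r'\ge2\log_2(4m\tau)$. As $N\le m\tau$, the probability that all probes fail on some batch is at most $N2^{-r'/2}\le1/4$. The run is good with probability at least $1/4$, giving $N/16$ expected misses. Averaging then fixes one map $A^*$.

Finally,
$$N+1=\Omega\Big(\frac{m\sqrt{r'\tau}}{s^2}\Big)=\Omega\Big(\frac{m\sqrt{\tau\min(r,\tau)}}{s^3}\Big).$$
Taking the largest of the three lower bounds proves the theorem. Corollary 1 follows by combining it with Theorem 1 and Proposition 1. ∎

### B.2 Proof of Proposition 2

(a) Use the rank-one targets $\pm u$ from the basic bound. Present each key for $\lceil\tau/2\rceil$ consecutive batches, with host $\phi^+=y+a(\phi^--y)$. With probability at least $1/2$, the first error on a key is at least one. In that event, after $j\le\tau/2$ steps its square is at least $(1-1/\tau)^j\ge1/2$. The expected number of misses is at least $m\tau/4$.

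(b) Give all $m$ keys the same random target from the discovery construction. Run that construction separately for each expert. No expert sees the coordinates revealed to another, so each makes $\Omega(\tau)$ expected misses. For bounded $\tau$, use the basic bound. ∎

### B.3 Proof of Proposition 3

Let $n=\lfloor\tau/49\rfloor$, and let $\ell<r\tau/200$ be the cap. Present $r$ orthonormal keys in succession.

On a new key, and whenever the basis grows, the host chooses a new unit vector $g$. This vector is orthogonal to the current basis and to all earlier choices, and it is reused until the next choice. The stream moves to the next key after $\lfloor n/2\rfloor$ choices. There are at most $\ell+r<r\lfloor n/2\rfloor$ choices in total, so some key is presented forever.

For each key used, extend its chosen vectors to $n$ orthonormal vectors. Take the additions orthogonal to the final basis and to all other chosen or added vectors. This is possible because $\ell+rn\le d$. Define that key's target as the sum of its $n$ vectors divided by $\sqrt n$.

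The resulting map has rank at most $r$ and Frobenius norm at most $\sqrt r$. Each $g$ is orthogonal to the initialisation when it is used, so its margin is $n^{-1/2}\ge7/\sqrt\tau$. Every reply is therefore admissible. The added vectors lie outside the final basis, so every error is at least $1/\sqrt2$. ∎

## C RELATED WORK

**Theory of recurring adaptation.** Anonymous (2027) supplies the host interface, the linear read, and the append-only design studied here. Its capacity result concerns representation, and its convergence result does not use the rank of the targets to shorten adaptation. Zhou et al. (2026) study recovery complexity without a memory. Lou (2026) analyses a warm-start library for categorical regimes with supplied segmentation. Blum and Srinivas (2025) compete with several warm-start predictions when each instance is solved before the next arrives. Our memory receives one incomplete step per key.

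**Contextual search and cutting planes.** Learning a linear predictor from the direction of its error is contextual search (Lobel et al., 2018), which is closely related to low-regret cutting planes (Gollapudi et al., 2021). Cosson et al. (2026) obtain the optimal $O(\sqrt m)$ expected total loss for a scalar target with a parameter in the unit ball. Sakaue (2026) treats comparison noise and online inverse optimisation. Applied to our problem, general cutting-plane methods work in dimension $dm$. The dimension-free bounding-ellipsoid approach, in the tradition of Fogel and Huang (1982), gives Proposition 1. Theorem 1 improves on the latter by a factor of order $\min(m/r,\sqrt{\tau/r})$, up to logarithms. We know of no earlier bound for this feedback that is independent of $d$, polylogarithmic in $1/\varepsilon$, and sublinear in $\tau$ per key dimension.

**Learning shared structure.** Balcan et al. (2015) discover a shared subspace when each task can be sampled until it is learned. Our streams can withdraw a condition after one step, and Theorem 2 shows that the cost of discovery then cannot be paid just once. Spectral regularisation gives norm-dependent bounds for online multitask learning and matrix prediction (Cavallanti et al., 2010; Hazan et al., 2012). Those bounds have polynomial dependence on the inverse margin or accuracy.

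**Techniques.** The growth rule follows Boutsidis et al. (2015), with the compression of Liberty (2013). The tail uses matrix exponential weights (Tsuda et al., 2005) with a second-order correction (Steinhardt and Liang, 2014). The core uses the determinant argument of second-order online learning (Cesa-Bianchi et al., 2005). Freezing is related to constraint dropping (Atkinson and Vaidya, 1995) and to discrepancy walks (Lovett and Meka, 2015). The orthogonality in Step 2 is that of recursive residuals (Brown et al., 1975). Lemma 2 combines reverse-time leverage scores (Braverman et al., 2020) with triangular truncation (Kwapień and Pełczyński, 1970). Our contributions are the core–tail coupling, the comparator of Step 5 that makes its guarantee relative to the current error, and the matching candidate construction.
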